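# MIXING SETS LINKED BY TRIDENT-FREE DIGRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Di Summa and Wolsey studied mixing sets of the form $s-x_i\ge b_i$ whose continuous variables are linked by difference constraints along a bi-directed path. They showed that the convex hull is obtained by convexifying mixing relaxations one at a time. We ask which digraphs can take the place of the path, and we give a complete answer.

Call a connected set of nodes a *trident* if it has at least three out-neighbors. If the digraph has no trident, then for all data the convex hull is given by the linking constraints and one mixing set for each subtree. If it has a trident, then for suitable data no finite family of mixing relaxations gives the convex hull, even if these may use arbitrary integer combinations of the integer variables. We also settle two questions left open by Di Summa and Wolsey. Separation for their path-linked mixing sets reduces to one minimum cut computation, and their conjecture on the Wagner–Whitin relaxation of lot-sizing with sales is true.

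**Key words.** Mixing inequalities, network-dual sets, forbidden substructures, lot-sizing with sales.

**AMS subject classifications.** 90C11, 90C57, 90C35.

## 1. Introduction

A *mixing set* consists of a continuous variable $s$ and integer variables $x_i$ subject to inequalities $s-x_i\ge b_i$. Its convex hull is described by the mixing inequalities of Günlük and Pochet [7], which are easy to separate. One therefore often looks for mixing sets among the relaxations of a larger model, and it is useful to know when these relaxations capture the whole convex hull.

A natural setting for this question is the family of *network-dual sets* of Conforti et al. [1]. These are the mixed-integer sets in which each constraint has at most one coefficient $+1$, at most one coefficient $-1$, and no other nonzero coefficient. They have an extended formulation, which in general is not of polynomial size [1], and Zambelli [16] recently showed that one can optimize over them in strongly polynomial time. Descriptions in the original variables have been given for half-integral right-hand sides [2] and for particular constraint graphs [3, 5, 14].

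Let $D=(V,A)$ be a digraph. Attach to each node $v$ a finite, possibly empty, index set $I_v$, these sets being disjoint with union $I$. For rational $b$ and $d$ we consider the set $X$ defined by

$$s_v-x_i\ge b_i,\qquad v\in V,\ i\in I_v,\tag{1}$$
$$s_v-s_u\ge d_{uv},\qquad uv\in A,\tag{2}$$
$$x_i\in\mathbb Z,\qquad i\in I.\tag{3}$$

Di Summa and Wolsey [5, §3] proved that mixing relaxations give $\operatorname{conv}(X)$ when $D$ is a bi-directed path with one end fixed at zero. Their proof uses a change of variables specific to the path, and it does not reveal which property of the path matters. Kılınç-Karzan et al. [8] characterized when aggregated mixing inequalities suffice for binary mixing sets linked by a single lower bound on the sum of the continuous variables. To our knowledge, the following question has not been considered: *for which digraphs $D$ do mixing relaxations always give $\operatorname{conv}(X)$?*

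An *out-neighbor* of $S\subseteq V$ is a node outside $S$ that is the head of an arc with tail in $S$. We call $S$ a *trident* if it is connected, ignoring directions, and has at least three out-neighbors. We prove that the digraphs in question are exactly those without a trident.

The necessary tools are collected in §2. In §3 we describe $\operatorname{conv}(X)$ for every trident-free digraph. We also reduce separation on a bi-directed path to a minimum cut problem, which provides the combinatorial algorithm asked for in [5, §5]. In §4 we prove the converse, and we show that facets can have exponentially large coefficients even when no connected set has more than three out-neighbors. In §5 we prove the lot-sizing conjecture of [5, §5]. Some open questions are listed in §6.

We write $[n]=\{1,\dots,n\}$, $a(S)=\sum_{v\in S}a_v$ and $a_{i,j}=a_i+\dots+a_j$. The unit vectors are denoted $e_v$, and $\Delta(U)=\operatorname{conv}\{e_v:v\in U\}$. For $z\in\mathbb R^A$ we put $\partial z=\sum_{uv\in A}z_{uv}(e_v-e_u)$. The polyhedron defined by (2) is denoted $P$ and is assumed to be nonempty.

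## 2. Roundings and mixing relaxations

We use the following result of Conforti et al., in the form given in [5, Proposition 2.3].

**Proposition 2.1.** [1] *Let $N$ be a network-dual set. Let $\Sigma$ be defined by network-dual inequalities that involve only the integer variables and have integer right-hand sides. Then $\operatorname{conv}(N\cap\Sigma)=\operatorname{conv}(N)\cap\Sigma$.*

Given $\bar x\in\mathbb R^I$, let $x^1,\dots,x^H$ be the distinct values of $\lfloor\bar x+\theta\mathbf 1\rfloor$ for $0\le\theta<1$. Let $\lambda_h$ be the measure of the set of $\theta$ that give $x^h$. We call these vectors and weights the *rounding* of $\bar x$. The vectors form a chain in a unit cube, so they are affinely independent, and $\bar x=\sum_h\lambda_hx^h$. The next two statements are standard, and can also be derived from L-convexity [11, 15, 16].

**Lemma 2.2.** *Let $N$ be a network-dual set with integer variables $x$. Then $(\bar s,\bar x)\in\operatorname{conv}(N)$ if and only if $\bar s=\sum_h\lambda_hs^h$ for some points $(s^h,x^h)\in N$, where $(x^h,\lambda_h)$ is the rounding of $\bar x$.*

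*Proof.* Sufficiency is clear. For necessity, let $\Sigma$ confine each $x_i$ and each $x_i-x_j$ between the floor and the ceiling of its value at $\bar x$. The integer points of $\Sigma$ are $x^1,\dots,x^H$. By Proposition 2.1, $(\bar s,\bar x)$ is a convex combination of points of $N\cap\Sigma$. Merge the points that have the same integer part. By affine independence the resulting weights are the $\lambda_h$. ∎

For $p\in\mathbb Z^V$ and $\beta\in\mathbb R^V$ define

$$f_p(\beta)=\min\{ps:\ s\in P,\ s\ge\beta\}=\max\{y\beta+zd:\ y+\partial z=p,\ y\ge0,\ z\ge0\}.\tag{4}$$

The first program is always feasible, because $P+t\mathbf 1=P$ for every $t$. We call $p$ *admissible* if the second, dual, program is feasible. Put $\beta_v(x)=\max_{i\in I_v}(x_i+b_i)$. Then the minimum of $ps$ over $X$ for fixed $x$ is $f_p(\beta(x))$. If $I_v=\varnothing$, then $\beta_v(x)=-\infty$ and $f_p$ is evaluated as a limit.

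**Corollary 2.3.** *Suppose that $f_p(\beta(x))$ is finite. Let $\ell$ be the affine function that agrees with $f_p(\beta(\cdot))$ on a maximal chain of $\{0,1\}^I$. Then $ps\ge\ell(x)$ is valid for $X$.*

*Proof.* By Lemma 2.2, the convex function $x\mapsto\min\{ps:(s,x)\in\operatorname{conv}(X)\}$ agrees with $\ell$ on the simplex spanned by the chain. This simplex is full-dimensional, so the function is at least $\ell$ everywhere. ∎

To make our negative result as strong as possible, we use a broad notion of relaxation, in the spirit of Dash and Günlük [4]. A *mixing relaxation* is a finite system

$$\rho(s,x)\ge w^jx+c_j,\qquad j\in J,\tag{5}$$

of inequalities valid for (1)–(2), where $\rho$ is any affine function, $w^j\in\mathbb Z^I$ and $c_j\in\mathbb R$. Its *mixing hull* is the polyhedron of all $(s,x)$ such that $\big(\rho(s,x),(w^jx)_{j\in J}\big)$ lies in the convex hull of the mixing set

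$$\{(\rho,\xi)\in\mathbb R\times\mathbb Z^J:\ \rho-\xi_j\ge c_j,\ j\in J\}.\tag{6}$$

By negating or scaling $\rho$, this covers reversed mixing sets and any common capacity. Taking $w^j=0$ covers bounds on $\rho$, and shows that each inequality in (1)–(2) defines a mixing hull.

## 3. Digraphs without a trident

### 3.1. The convex hull

A *tree of $D$* is a subgraph that becomes a tree when directions are ignored; a single node is allowed. For a tree $T$ and $r\in V(T)$, let $z^{T,r}$ be the incidence vector of the arcs of $T$ that point away from $r$. The vector

$$p^T=e_r+\partial z^{T,r}$$

does not depend on $r$. Its entry at $v\in V(T)$ is one minus the out-degree of $v$ in $T$, and its other entries are zero. Adding to an inequality (1) at $r$ the inequalities (2) of the arcs that point away from $r$, we obtain the relaxation

$$X_T:\qquad p^Ts-x_i\ge b_i+z^{T,r}d\quad(r\in V(T),\ i\in I_r),\qquad x\in\mathbb Z^I.$$

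This is a mixing set with continuous variable $p^Ts$. Define

$$L_T(\beta)=\max_{r\in V(T)}\big(\beta_r+z^{T,r}d\big).$$

By Lemma 2.2, $(\bar s,\bar x)\in\operatorname{conv}(X_T)$ if and only if the rounding of $\bar x$ satisfies

$$p^T\bar s\ge\sum_h\lambda_hL_T(\beta(x^h)).\tag{7}$$

**Proposition 3.1.** *If $D$ has no trident, then*

$$\operatorname{conv}(X)=\{(s,x):s\in P\}\ \cap\bigcap_{T\text{ tree of }D}\operatorname{conv}(X_T).\tag{8}$$

We derive this from the following decomposition of the value function, which is proved in §3.2.

**Proposition 3.2.** *Suppose that $D$ has no trident. Let $p\in\mathbb Z^V$ be admissible and let $k=p(V)$. Then there are trees $T_1,\dots,T_k$ such that $p^0=p-\sum_jp^{T_j}$ is admissible and*

$$f_p=f_{p^0}+L_{T_1}+\dots+L_{T_k}.\tag{9}$$

Since $p^0(V)=0$, the function $f_{p^0}$ is the constant $\gamma=\min\{p^0s:s\in P\}$. The passage from such an identity to a convex hull is analogous to [8, Proposition 2].

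*Proof of Proposition 3.1.* The inclusion $\subseteq$ is clear. Let $(\bar s,\bar x)$ belong to the right-hand side of (8). Since $\operatorname{conv}(X)$ is a rational polyhedron, it suffices to check every valid inequality $ps+qx\ge\pi$ with $p$ integer. Such a vector $p$ is admissible, and (9) extends by limits to vectors $\beta$ with entries $-\infty$. Hence

$$\gamma+\sum_jL_{T_j}(\beta(x))+qx\ge\pi\qquad\text{for all }x\in\mathbb Z^I.$$

Average this inequality over the rounding of $\bar x$. Using (7) and $p^0\bar s\ge\gamma$, we get $p\bar s+q\bar x\ge\pi$. ∎

In a trident-free digraph all out-degrees are at most two, so $p^T\in\{0,\pm1\}^V$. Thus $\operatorname{conv}(X)$ has a description in which the continuous variables have only coefficients $0$ and $\pm1$.

Examples of trident-free digraphs are:

- paths and cycles in which each edge is directed in one or both ways;
- digraphs in which all out-degrees are at most one;
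- any number of sources, each joined to the same two sinks;
- any of the above with in-trees attached at arbitrary nodes.

A connected bi-directed graph is trident-free exactly when it is a path or a cycle. In general, a trident can be detected in polynomial time by deleting each triple of nodes and inspecting the remaining components.

The set of [5, §3] is linked by a bi-directed path on $0,\dots,n$, with $s_0=0$. To obtain it, attach the constraint $s_0-x_0\ge0$, pass to the face $s_0=x_0$, and set $x_0=0$ using Proposition 2.1. The $2^n$ spanning trees of the path then give the $2^n$ relaxations of [5].

### 3.2. Decomposition of the value function

We first treat a forest. For $F\subseteq A$ let

$$Y(F)=\{y\ge0:\ y+\partial z=p\text{ for some }z\ge0\text{ supported on }F\}.$$

For a path, the following lemma is a variant of the decomposition of the Pitman–Stanley polytope into simplices [13].

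**Lemma 3.3.** *Suppose that $D$ has no trident, $F\subseteq A$ is a forest, $p\in\mathbb Z^V$ and $Y(F)\ne\varnothing$. Then $Y(F)=\Delta(U_1)+\dots+\Delta(U_k)$, where $k=p(V)$ and each $U_j$ is the node set of a tree contained in $(V,F)$.*

*Proof.* Components can be treated separately, so we assume that $(V,F)$ is a tree and use induction on $|V|$.

**Case 1: some leaf $u$ is the tail of its arc $uv$.** Then $z_{uv}=y_u-p_u$, so $y_u\ge p_u^+=\max(p_u,0)$. Delete $u$, add $\min(p_u,0)$ to $p_v$, and let $Y'$ be the corresponding set for the smaller tree. A vector $y$ belongs to $Y(F)$ if and only if $\tilde y=y-p_u^+e_u$ is nonnegative and moving the amount $\tilde y_u$ from $u$ to $v$ gives a point of $Y'$. Take the decomposition of $Y'$, add $u$ to each set that contains $v$, and append $p_u^+$ copies of $\{u\}$. This is a decomposition of $Y(F)$.

**Case 2: every leaf is the head of its arc.** If there were three leaves, the other nodes would form a trident. So the tree is a path, say on $1,\dots,n$. The set $Y(F)$ is defined by $y\ge0$, $y_{1,n}=k$, and one bound for each $i<n$. This bound is $y_{1,i}\ge p_{1,i}$ if $(i,i+1)\in F$, and $y_{1,i}\le p_{1,i}$ otherwise. The constraint matrix is an interval matrix, so the vertices of $Y(F)$ are integer.

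For $j\in[k]$, let $U_j$ be the interval of all nodes $r$ such that

- $r\le i$ for every lower bound $y_{1,i}\ge p_{1,i}$ with $p_{1,i}\ge j$, and
- $r>i$ for every upper bound $y_{1,i}\le p_{1,i}$ with $p_{1,i}<j$.

Write an integer point of $Y(F)$ as $e_{r_1}+\dots+e_{r_k}$ with $r_1\le\dots\le r_k$. Then $r_j\in U_j$ for all $j$. Conversely, since $Y(F)\neq\varnothing$, no lower bound exceeds $k$ and no upper bound is negative. Hence any choice of nodes $r_j\in U_j$ gives a vector $\sum_je_{r_j}$ that satisfies all the bounds. ∎

The lemma shows that $f_p$ is locally a sum of maxima, and we must make this representation global. The idea is related to the representation of functions as expected maxima in random utility theory [9], but the argument below is self-contained.

*Proof of Proposition 3.2.* In this proof $d$ may be real.

**Case 1: the entries of $d$ are linearly independent over $\mathbb Q$.** For $k=0$ there is nothing to prove. By induction on $k$, it suffices to find, when $k\ge1$, a tree $T$ such that $p-p^T$ is admissible and

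$$f_p=f_{p-p^T}+L_T.\tag{10}$$

Fix $\beta$ and an optimal solution $s$ of (4). Let $F$ be the set of arcs whose inequality (2) is tight at $s$, and let $R=\{v:s_v=\beta_v\}$. A cycle in $F$ would give a rational dependence among the entries of $d$, so $F$ is a forest. By complementary slackness, the $y$-parts of the optimal dual solutions form the face of $Y(F)$ on which $y$ vanishes outside $R$. By Lemma 3.3 this face is

$$Y^*(\beta)=\Delta(U_1\cap R)+\dots+\Delta(U_k\cap R).\tag{11}$$

Let $\mathcal W(\beta)$ be the multiset of the nonempty sets $U_1\cap R,\dots,U_k\cap R$. For all sufficiently small $\delta$,

$$f_p(\beta+\delta)=f_p(\beta)+\sum_{U\in\mathcal W(\beta)}\max_{v\in U}\delta_v.\tag{12}$$

The functions $\delta\mapsto\max_{v\in U}\delta_v$ are linearly independent: evaluate them at the negatives of incidence vectors and apply Möbius inversion. Therefore $\mathcal W(\beta)$ does not depend on the choices made. It also follows from (12) that, for any $\beta$ and $\delta$ and all sufficiently small $\varepsilon>0$,

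$$\mathcal W(\beta+\varepsilon\delta)=\big\{\arg\max_{v\in U}\delta_v:\ U\in\mathcal W(\beta)\big\}.\tag{13}$$

Choose a set $W$ of largest cardinality among the members of all the multisets $\mathcal W(\beta)$. Say $W=U_j\cap R$, where $U_j$ and $R$ arise from the optimal solution $s^0$. The point $s^0$ is also optimal for $\beta=s^0$, and there $R=V$. Thus $U_j\in\mathcal W(s^0)$, and maximality gives $W=U_j$. Hence $W\in\mathcal W(s^0)$, and $W=V(T)$ for a tree $T$ whose arcs are tight at $s^0$. We show that $T$ satisfies (10).

CLAIM 1: *For every $\beta$, the set $W'=\arg\max_{v\in W}(\beta_v-s^0_v)$ belongs to $\mathcal W(\beta)$.*

*Proof of claim.* Let $t=\max_{v\in W}(\beta_v-s_v^0)$. Define $\beta^1$ to be $s^0+t\mathbf 1$ on $W$ and $\beta$ outside $W$. We move from $s^0$ to $\beta^1$, and then from $\beta^1$ to $\beta$.

The first direction $\delta=\beta^1-s^0$ is constant on $W$, and no proper superset of $W$ occurs in any $\mathcal W(\cdot)$. Applying (13) to $\delta$ and $-\delta$, we see that the multiplicity of $W$ is locally constant along the segment. Therefore $W\in\mathcal W(\beta^1)$.

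The second direction $\delta=\beta-\beta^1$ is negative on $W\setminus W'$ and zero elsewhere. By (13), $W'\in\mathcal W(\beta^1+\varepsilon\delta)$ for small $\varepsilon>0$. Moreover, for any point $\beta'$ and small $\varepsilon>0$,

$$W'\in\mathcal W(\beta'-\varepsilon\delta)\ \Longrightarrow\ W'\in\mathcal W(\beta')\ \Longrightarrow\ W'\in\mathcal W(\beta'+\varepsilon\delta).$$

The second implication holds because $\delta$ vanishes on $W'$. For the first, suppose that $W'=\arg\max_{v\in U}(-\delta_v)$ with $U\in\mathcal W(\beta')$. The maximum is then zero, and $-\delta\ge0$ forces $U=W'$. So $W'$ persists along the whole ray from $\beta^1$ in direction $\delta$, and this ray contains $\beta$. ◇

CLAIM 2: *Suppose that the optimal dual solution $(y,z)$ at $\beta$ is unique, and that $W'$ consists of a single node $r$. Then $y\ge e_r$ and $z\ge z^{T,r}$.*

*Proof of claim.* By Claim 1 and (11), $y_r\ge1$. Let $a=uv$ be an arc of $T$ that points away from $r$. Obtain $\beta'$ from $\beta$ by raising the entry at $v$ to $s^0_v+\beta_r-s^0_r$. By Claim 1, $\{r,v\}\in\mathcal W(\beta')$.

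Let $s'$ be optimal at $\beta'$, with forest of tight arcs $F'$. By (11), the nodes $r$ and $v$ are joined by a path in $F'$, and

$$s'_v-s'_r=\beta'_v-\beta'_r=s^0_v-s^0_r.$$

The left side is the signed sum of $d$ along that path. The right side is the signed sum of $d$ along the $r$–$v$ path of $T$. By independence the two paths coincide, so the path in $F'$ ends by traversing $a$ forward.

Again by (11), there are optimal dual solutions $(y',z')$ and $(y'',z'')$ at $\beta'$ with $y'-y''=e_r-e_v$. Then $z'-z''$ is supported on the forest $F'$ and $\partial(z'-z'')=e_v-e_r$. So it is the signed incidence vector of this path, and $z'_a=z''_a+1\ge1$.

It remains to show that $z_a\ge z'_a$, which we do by a standard monotonicity argument (compare [6]). Regard $y_w$ as the flow on an arc from a new node $o$ to $w$. Then $(y'-y,z'-z)$ is a circulation. If $z'_a>z_a$, its conformal decomposition contains a simple cycle $C$ that traverses $a$ forward. For small $\varepsilon>0$, both $(y,z)+\varepsilon C$ and $(y',z')-\varepsilon C$ are dual feasible.

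By the optimality of $(y',z')$, the cycle has nonnegative value at $\beta'$. It enters $v$ through $a$, so it does not traverse $ov$ forward. Its value at $\beta$ is therefore at least its value at $\beta'$. Hence $(y,z)+\varepsilon C$ is also optimal at $\beta$, contradicting uniqueness. ◇

The hypotheses of Claim 2 hold on a dense set of vectors $\beta$. Indeed, $y$ is unique wherever the piecewise linear function $f_p$ is differentiable, and $y$ determines $z$ because $F$ is a forest. For such $\beta$, the pair $(y-e_r,\ z-z^{T,r})$ is dual feasible for $p-p^T$. Thus $p-p^T$ is admissible and

$$f_p(\beta)\le f_{p-p^T}(\beta)+L_T(\beta).$$

By continuity this holds for all $\beta$. The reverse inequality holds because $p^Ts\ge L_T(\beta)$ whenever $s\in P$ and $s\ge\beta$. This proves (10).

**Case 2: $d$ is arbitrary.** Take a sequence $d^{(n)}\le d$ that converges to $d$, each term having entries linearly independent over $\mathbb Q$. The corresponding polyhedra contain $P$, so Case 1 applies to them. Some tuple of trees satisfies (9) for infinitely many $n$. Each term of (9) is a maximum of finitely many linear functions of $(\beta,d)$, so the identity passes to the limit. ∎

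### 3.3. Separation on paths and cycles

Let $D$ be the bi-directed path on $[n]$, and let $I\ne\varnothing$. Consider a point $(\bar s,\bar x)$ with $\bar s\in P$, and put $\sigma_{uv}=\bar s_v-\bar s_u-d_{uv}\ge0$. The slack in (7) is

$$\Psi(T)=\sum_h\lambda_h\min_{r\in V(T)}\big(\bar s_r-\beta_r(x^h)+\sigma z^{T,r}\big).$$

By Proposition 3.1, the point lies in $\operatorname{conv}(X)$ if and only if $\Psi(T)\ge0$ for all trees $T$. Extending $T$ by arcs that point toward it cannot increase $\Psi$, so we may restrict attention to spanning trees.

We choose the tree and the minimizing nodes $r_h$ together. Let $\eta_t=1$ if $T$ contains the arc $(t+1,t)$, and $\eta_t=0$ if it contains $(t,t+1)$. Let $\xi_{ht}=1$ if $r_h\le t$, and $\xi_{ht}=0$ otherwise. The constraints are

$$0=\xi_{h0}\le\xi_{h1}\le\dots\le\xi_{hn}=1,\qquad \xi_{h,t-1}=\xi_{ht}\ \text{ if }I_t=\varnothing.$$

The function to be minimized is

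$$\sum_h\lambda_h\Big[\sum_{t:\,I_t\ne\varnothing}\big(\bar s_t-\beta_t(x^h)\big)(\xi_{ht}-\xi_{h,t-1})+\sum_{t<n}\Big(\sigma_{(t,t+1)}\,\xi_{ht}(1-\eta_t)+\sigma_{(t+1,t)}\,\eta_t(1-\xi_{ht})\Big)\Big].$$

The products have nonnegative coefficients, so this is a minimum cut problem [12]. If its value is negative, separating over the single mixing set $X_T$ yields a violated inequality. Every tree of a bi-directed cycle lies in one of its $n$ spanning bi-directed paths. We have shown the following.

**Corollary 3.4.** *If $D$ is a bi-directed path, separation over $\operatorname{conv}(X)$ reduces to one minimum cut computation in a network with $\mathcal O(|V||I|)$ nodes and arcs, followed by separation over one mixing set. For a bi-directed cycle, $|V|$ such cut computations suffice.*

## 4. Digraphs with a trident

### 4.1. A facet that is not a mixing inequality

**Proposition 4.1.** *If $D$ has a trident, then there are data with four integer variables for which $\operatorname{conv}(X)$ is not the intersection of finitely many mixing hulls.*

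*Proof.* Let $S$ be a trident with out-neighbors $1,2,3$. Set $d=0$ on a spanning tree of $S$ and on one arc from $S$ to each of $1,2,3$. Set $d=-3$ on all other arcs. The constraints (1) are

$$s_1-x_1\ge0,\qquad s_2-x_2\ge\tfrac14,\qquad s_3-x_3\ge\tfrac12,\qquad s_1-x_4\ge\tfrac34.\tag{14}$$

Let $E$ be the subspace on which $s$ takes a common value $s_0$ on $S$ and vanishes outside $S\cup\{1,2,3\}$. We use $(s_0,s_1,s_2,s_3,x)$ as coordinates on $E$, and we put $K=\operatorname{conv}(X)\cap E$.

Let $X'$ be the set defined by (14), $x\in\mathbb Z^4$ and $s_1,s_2,s_3\ge s_0$. For fixed $x$, the minimum over $X'$ of

$$\varphi(s)=s_1+s_2+s_3-s_0$$

is the sum of the two largest among $\beta_1(x),\beta_2(x),\beta_3(x)$. For $0\le m\le4$, let $x^m$ be the $0/1$ vector whose first $m$ entries are $1$. At these five points the minimum equals $\frac54,\frac32,\frac94,\frac{11}4,\frac{13}4$. By Corollary 2.3, the inequality

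$$\varphi(s)\ge\tfrac54+\tfrac14x_1+\tfrac34x_2+\tfrac12x_3+\tfrac12x_4\tag{15}$$

is valid for $X'$.

CLAIM: *Inequality (15) defines a facet of the 8-dimensional polyhedron $K$.*

*Proof of claim.* A point of $K$ lies on the face of $\operatorname{conv}(X)$ where the arcs of the spanning tree of $S$ are tight. It is thus a convex combination of points of $X$ that are constant on $S$. These satisfy the constraints of $X'$, so (15) is valid for $K$.

Conversely, $K$ contains every point of $X'$ with $s\in[0,2]^4$, and in particular it contains points where (15) is strict. For $x=x^m$, we get equality in (15) as follows. Fix the two variables $s_v$ with the largest bounds $\beta_v$ at those bounds. Give the third one and $s_0$ any common value between the smallest and the middle bound. For $m=0,2,3$ the free variable is $s_2,s_3,s_1$ respectively. So the face contains three independent directions in $s$, and it projects onto a 4-dimensional set in $x$. Its dimension is therefore 7. ◇

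Suppose that $\operatorname{conv}(X)$ is a finite intersection of mixing hulls. Then the facet (15) is induced on $E$ by a valid inequality of a set (6), for some relaxation (5). In (6) each $\xi_j$ can be decreased, and all variables can be shifted by a common integer. So the inequality can be written as

$$\rho\ge\sum_{j\in J'}\mu_j\xi_j+\gamma,\qquad\text{with }J'\subseteq J\text{ and all }\mu_j>0.$$

On $E$, it follows that $\rho$ is $\alpha\varphi(s)$ plus an affine function of $x$, for some $\alpha>0$.

At every point of $X\cap E$ on the facet we have

$$w^jx=\lfloor\rho-c_j\rfloor\ \text{ for all }j\in J',\qquad w^jx=\rho-c_j\ \text{ for some }j\in J'.\tag{16}$$

Otherwise we could raise some $\xi_j$ with $j\in J'$, or lower $\rho$ along with the variables $\xi_j$, $j\notin J'$, and get a point of (6) that violates the inequality.

Consider the following two points of the facet:

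$$\omega=\big(\tfrac38,\tfrac34,\tfrac38,\tfrac12,\ x^0\big),\qquad\omega'=\big(\tfrac34,1,\tfrac54,\tfrac34,\ x^2\big).$$

Let $j,j'\in J'$ index inequalities (5) that are tight at $\omega$ and $\omega'$ respectively. Apart from those that hold as identities on $E$, the constraints (1)–(2) tight at $\omega$ are $s_1-x_4\ge\frac34$, $s_3-x_3\ge\frac12$ and $s_2-s_0\ge0$. On $E$, inequality $j$ is a nonnegative combination of these three. Comparing the coefficients of $s$ shows that all three multipliers equal $\alpha$. The same reasoning applies at $\omega'$. Thus, on $E$,

$$\rho-w^jx-c_j=\alpha\big(\varphi(s)-x_3-x_4-\tfrac54\big),$$
$$\rho-w^{j'}x-c_{j'}=\alpha\big(\varphi(s)-x_1-x_2-\tfrac14\big).$$

Subtracting gives $w^{j'}-w^j=\alpha(1,1,-1,-1)$. Hence $\alpha$ is a positive integer, and

$$(w^{j'}-w^j)(x^2-x^0)=2\alpha\ge2.$$

However, by (16), each of $w^j(x^2-x^0)$ and $w^{j'}(x^2-x^0)$ is the floor or the ceiling of $\rho(\omega')-\rho(\omega)$. They differ by at most one, a contradiction. ∎

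Together, Propositions 3.1 and 4.1 answer the question of §1.

**Corollary 4.2.** *For a digraph $D$ the following are equivalent:*

1. *$D$ has no trident.*
2. *Equality (8) holds for every choice of the sets $I_v$ and of rational $b$ and $d$.*
3. *For every such choice, $\operatorname{conv}(X)$ is the intersection of finitely many mixing hulls.*

### 4.2. Growth of the coefficients

When connected sets have at most two out-neighbors, coefficients $0$ and $\pm1$ on the continuous variables suffice. We now show that allowing three leads to exponential growth.

**Proposition 4.3.** *Let $D$ consist of three directed paths of length $n$ that leave a common node $0$ and are otherwise disjoint, and let $d=0$. There are constraints (1), with $\mathcal O(n^2)$ integer variables, for which $\operatorname{conv}(X)$ has a facet in which two continuous variables have coefficients $1$ and $-2^n$.*

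*Proof.* Put $p_0=-2^n$. Give the other nodes positive integer weights $p_v$ so that the partial sums along each of the first two paths, not counting node $0$, are $2^j$ for $0\le j<n$. Along the third path, let the partial sums be the numbers $2^n-2^j$ for $0\le j<n$, in increasing order. Denote the corresponding initial segments by $B_j$, $B'_j$ and $C_j$, and let $C_n=\varnothing$. The $3n$ sets

$$\{0\}\cup B_j\cup C_j,\qquad\{0\}\cup B'_j\cup C_j,\qquad\{0\}\cup B_j\cup B'_j\cup C_{j+1}\qquad(0\le j<n)$$

have weight zero. Call them $S_1,\dots,S_{3n}$.

Suppose that $q(S_h)=0$ for all $h$. Then

$$q(B_j)=q(B'_j)=-q_0-q(C_j),\qquad q(B_{j+1})=2q(B_j),\qquad -q_0=2q(B_{n-1}),$$

so $q$ is a multiple of $p$. The incidence vectors $\mathbf 1_{S_h}$ are therefore linearly independent.

Let $\varepsilon=1/(6n+2)$ and $\beta^h=(2h+1)\varepsilon\mathbf 1-\varepsilon\mathbf 1_{S_h}$. These vectors increase with $h$ and have entries in $(0,1)$. For each $v\in V$ and $h\in[3n]$, introduce the constraint $s_v-x_{vh}\ge\beta_v^h-1$. Let $x^h$ be the $0/1$ vector with $x_{vg}=1$ exactly for $g\le h$. Then $\beta(x^h)=\beta^h$.

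If $s\in P$ and $s\ge\beta^h$, then

$$ps\ge p(S_h)\,s_0+\sum_{v\notin S_h}p_v\beta_v^h=\sum_{v\notin S_h}p_v\beta^h_v.$$

Equality holds at the feasible points $s=\beta^h+t\mathbf 1_{S_h}$ with $0\le t\le\varepsilon$.

Extend $x^1,\dots,x^{3n}$ to a maximal chain and apply Corollary 2.3. The face of the resulting inequality $ps\ge\ell(x)$ projects onto a full-dimensional set in $x$, and it contains the $3n=|V|-1$ directions $\mathbf 1_{S_h}$. It is therefore a facet. The first node of the first path has coefficient $1$, and node $0$ has coefficient $-2^n$. ∎

## 5. Lot-sizing with sales

We finally show that mixing sets also suffice for the lot-sizing relaxation of [5, §5]. The proof is independent of §§3–4.

The capacity is one. In period $t\in[n]$, the variable $y_t$ is the set-up, $v_t$ is the amount sold and $s_{t-1}$ is the entering stock. The rational bounds $l_t\le u_t$ are finite. For $k\in[n]$, let $Z_k$ be the set of all $(s,v,y)$ such that

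$$s_{k-1}\ge0,\qquad s_{k-1}+y_{k,t}\ge v_{k,t},\qquad l_t\le v_t\le u_t,\qquad y_t\in\{0,1\}\qquad(k\le t\le n).$$

In the variables $-s_{k-1}$, $v_{k,t}-s_{k-1}$ and $y_{k,t}$, this is a network-dual set, and its convex hull is described by mixing sets in [5, §3.2]. The Wagner–Whitin relaxation is $\bigcap_kZ_k$. The following was conjectured in [5, §5].

**Proposition 5.1.** $\operatorname{conv}\big(\bigcap_{k}Z_k\big)=\bigcap_{k}\operatorname{conv}(Z_k)$.

*Proof.* The inclusion $\subseteq$ is clear. Let $(\bar s,\bar v,\bar y)$ belong to the right-hand side. For $0\le\theta<1$ define

$$y_t(\theta)=\lfloor\bar y_{1,t}+\theta\rfloor-\lfloor\bar y_{1,t-1}+\theta\rfloor\in\{0,1\}.$$

Let $y^1,\dots,y^H$ be the values of $y(\theta)$, taken with measures $\lambda_1,\dots,\lambda_H$. Their weighted average is $\bar y$.

A *plan* is a family of vectors $v^h\in[l,u]$ with $\sum_h\lambda_hv^h=\bar v$. For a given plan, the least feasible stocks satisfy

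$$s^h_n=0,\qquad s^h_{t-1}=(s^h_t+v^h_t-y^h_t)^+.\tag{17}$$

Fix $k$, and let $\theta'$ be the fractional part of $\bar y_{1,k-1}+\theta$. The map $\theta\mapsto\theta'$ preserves measure, and $y_{k,t}(\theta)=\lfloor\bar y_{k,t}+\theta'\rfloor$. So, after merging equal vectors, the vectors $(y^h_{k,t})_{t\ge k}$ form the rounding of $(\bar y_{k,t})_{t\ge k}$. By Lemma 2.2 applied to $Z_k$, some plan satisfies

$$\sum_h\lambda_hs^h_{k-1}\le\bar s_{k-1}.\tag{18}$$

(For $t<k$ take $v^h_t=\bar v_t$.) We need one plan that satisfies (18) for all $k$.

Build a network with a source $o$, nodes $t$ and $(h,t)$ for $t\in[n]$ and $h\in[H]$, and sinks $\tau_0,\dots,\tau_n$. Identifying every $(h,0)$ with $\tau_0$, the arcs are as follows.

| Arc | Capacity |
|---|---|
| $o\to t$ | $\bar v_t-l_t$ |
| $t\to(h,t)$ | $\lambda_h(u_t-l_t)$ |
| $o\to(h,t)$ | $\lambda_h(l_t-y^h_t)^+$ |
| $(h,t)\to\tau_t$ | $\lambda_h(y^h_t-l_t)^+$ |
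| $(h,t)\to(h,t-1)$ | $\infty$ |

Call a flow *full* if it saturates all arcs leaving $o$. Given a full flow, write $\lambda_h(v^h_t-l_t)$ for the flow on $t\to(h,t)$, and $\lambda_hs^h_{t-1}$ for the flow on $(h,t)\to(h,t-1)$. Then $(v^h)$ is a plan. With $s_n^h=0$, flow conservation gives $s^h_{t-1}\ge s^h_t+v^h_t-y^h_t$, so $(s^h,v^h,y^h)\in\bigcap_kZ_k$. Conversely, every plan with the stocks (17) arises from a full flow, namely the one that sends as much as possible from each $(h,t)$ to $\tau_t$.

In a full flow, $\sum_h\lambda_hs^h_{k-1}$ equals a constant minus the amount absorbed by $\tau_k,\dots,\tau_n$. These amounts can be maximized simultaneously by a lexicographically maximum flow [10]. Start from the zero flow and, for $k=n,n-1,\dots,0$, augment to a maximum flow into $\{\tau_k,\dots,\tau_n\}$. No augmentation decreases the amount absorbed by a sink, so the final flow is optimal for every $k$. It is full, because a full flow exists.

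The final flow therefore satisfies (18) for all $k$. The point $\sum_h\lambda_h(s^h,v^h,y^h)$ lies in $\operatorname{conv}(\bigcap_kZ_k)$, and increasing its stocks gives $(\bar s,\bar v,\bar y)$. ∎

## 6. Concluding remarks and open questions

Corollary 4.2 concerns mixing sets that all have the same orientation and may be attached to any node. It does not cover the second model of [5], in which a mixing set and a reversed mixing set share the last node of a path. It would be interesting to find the obstructions when the nodes that may carry each kind of mixing set are prescribed. The example in [5, §5] suggests that further obstructions arise when both orientations are present.

The cut formulation of §3.3 uses the linear order of the nodes. We do not know whether a polynomial number of minimum cut computations suffices for separation on every trident-free digraph.

Finally, the relaxations $X_T$ are valid for all digraphs. When tridents are present, one may ask how much of the gap between the linear relaxation and the convex hull they close.
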